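\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lmo}{\operatorname{LMO}}
\newcommand{\sep}{\operatorname{SEP}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Projection in High Dimension: Optimal Rates with Linear Minimization, Separation and Inexact Projection Oracles}
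\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a convex function can be minimized over a high-dimensional convex set that is accessed through exact linear minimization, exact separation, and projections with a fixed additive error $K$. For an $L$-smooth objective and a set of diameter at most $D$, the optimal worst-case error after $N$ rounds of queries is
\[
\Theta\Big(\frac{LD^2}{N^2}+\frac{L\min\{K,D^2\}}{N}\Big).
\]
One inexact projection per round attains it. The lower bound holds for randomized methods that make $m$ parallel queries per round to all three oracles, in dimension polynomial in $N$ and $\log m$. It needs only a known quadratic objective and a body lying between two known balls whose radii have ratio $20$. In particular, the dimension-free rate of the Frank-Wolfe method cannot be improved by adding a separation oracle. We also show that, in sufficiently high dimension, $N$ rounds reduce a projection error $K\le D^2$ to order $K/N$ and no further. The optimal rate extends to Lipschitz and H\"older smooth objectives that are known on the whole space. The main tool is a convex function that is hard for a subgradient oracle and equals its own conjugate up to an exchange of coordinates.
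\end{abstract}

\section{Introduction}\label{sec:intro}

Projection-free methods replace the projection onto a feasible set by a cheaper operation. The Frank-Wolfe method \cite{FrankWolfe,Jaggi} uses a linear minimization oracle (LMO). A second family of methods uses separation, membership or gauge oracles \cite{GarberKretzu,Mhammedi,LiuGrimmer}. On smooth convex objectives, Frank-Wolfe has error $\mathcal O(1/N)$ after $N$ calls, whereas $N$ exact projections give $\mathcal O(1/N^2)$ \cite{Nesterov}.

One projection can do the work of either cheap oracle. It yields a separating hyperplane, and Woodstock \cite{Woodstock} showed that it yields an arbitrarily accurate LMO. Hu \cite{Hu} proved that the second reduction survives any fixed additive error $K$ in the projection. We study the converse direction. Can the two cheap oracles, used together, recover the speed of projection? And how much of that speed does a projection with error $K$ retain?

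Let $Q\subset\RR^d$ be a compact convex set of diameter at most $D$, with a known point $x_0\in Q$. We write $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. The problem is
\[
f_{\min}:=\min_{x\in Q}f(x),
\]
where $f$ is convex. The set is accessed through three oracles, each of which takes a vector $w\in\RR^d$.
\begin{itemize}
\item A \emph{$K$-projection oracle} is any map $P:\RR^d\to Q$ with
\begin{equation}\label{eq:kproj}
\tfrac12\|P(w)-w\|^2\le\tfrac12\dist(w,Q)^2+K .
\end{equation}
This is the notion used in \cite{Hu}. Throughout, $\bar K:=\min\{K,D^2\}$.
\item $\lmo(w)$ is the minimizer of $\ip{w}{\cdot}$ over $Q$ that has least norm. Our lower bounds thus do not rely on adversarial tie-breaking.
\item If $0\in\operatorname{int}Q$ and $w\ne0$, then $\sep(w)$ is the boundary point of $Q$ on the ray through $w$, together with the whole normal cone of $Q$ at that point. One call decides whether $w\in Q$, evaluates the gauge of $Q$ and its subdifferential at $w$, and separates $w$ from $Q$ if $w\notin Q$.
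\end{itemize}
An \emph{$(N,m)$-method} is a measurable, possibly randomized procedure that runs for $N$ rounds, makes at most $m$ simultaneous queries in each round, and then outputs a point of $\RR^d$. It may know $f$ completely. There is no span condition and no limit on its arithmetic. We call $Q$ \emph{round} if
\[
\tfrac{D}{40}B\subset Q\subset\tfrac D2B .
\]
All our lower bounds use round sets, which is the favorable case for methods based on separation. The letters $c,C$ denote positive universal constants.

For the LMO alone, the $\Omega(1/N)$ barrier goes back to Jaggi \cite{Jaggi} and Lan \cite{Lan}. Recent lower bounds cover strongly convex sets \cite{GrimmerLiu}, randomized methods on such sets \cite{PokuttaRandom}, and smooth sets \cite{PokuttaSmooth}. These results give the method no separation oracle, and that restriction matters. On smooth sets an LMO does not allow acceleration \cite{PokuttaSmooth}, while gauge evaluations and normals do \cite{LiuGrimmer}. The classical reductions between optimization and separation \cite{GLS,LSV} use a number of calls that grows with $d$, so they do not settle dimension-free questions. Yet both oracles are often cheap on the same set. On the spectrahedron, for example, each is an extreme eigenvector computation. Comparisons with projection on specific sets can be found in \cite{CombettesPokutta}.

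For inexact projections, the bound of Schmidt, Le Roux and Bach \cite{SLB} for the accelerated proximal gradient method grows with $N$ when the error in \eqref{eq:kproj} is held fixed. Convergent bounds are known under the stronger requirement that the variational inequality of the projection hold approximately \cite{LanZhou,Stonyakin}. Our upper bound is a short adaptation of these arguments to \eqref{eq:kproj}. Garber \cite{Garber} proves lower bounds for a different relaxation of projection, the weak proximal oracle. The main new ingredient of this paper is a hard instance that resists linear minimization and separation simultaneously.

We prove the following results.
\begin{enumerate}[(i)]
\item \textbf{Separation does not accelerate Frank-Wolfe.} In a dimension of order $N^4\log(2mN)$, every $(N,m)$-method that uses $\lmo$ and $\sep$ has worst-case error $\Omega(LD^2/N)$ on round sets. This holds already for $f=\frac L2\|\cdot-y\|^2$ with $y$ known (Corollary~\ref{cor:fw}).
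\item \textbf{The value of a $K$-projection.} With $N$ calls to a $K$-projection oracle one can compute a $24\bar K/N$-projection. In dimension polynomial in $ND^2/\bar K$ and $\log m$, no $(N,m)$-method improves on this order, even with $\lmo$ and $\sep$ (Theorem~\ref{thm:proj}).
\item \textbf{The optimal rate.} Let $f$ be known on $\RR^d$ and have $\nu$-H\"older subgradients with constant $M$, where $\nu\in[0,1]$. In a dimension of order $N^8\log(2mN)$, the optimal worst-case error of $(N,m)$-methods that use all three oracles is
\[
\Theta\bigg(M\Big(\frac{D^2}{N^2}+\frac{\bar K}{N}\Big)^{(1+\nu)/2}\bigg)
\]
(Theorem~\ref{thm:main}). For $\nu=1$ it is attained with one gradient and one $K$-projection per round, and directional gradient errors of size $\delta$ add only $2\delta$ (Theorem~\ref{thm:upper}).
\end{enumerate}

\section{Acceleration with an Inexact Projection}\label{sec:upper}

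In this section $f$ is convex with $L$-Lipschitz gradient on $Q$. As in \cite{dAspremont,FreundGrigas,Hu}, the gradient may be given by a $\delta$-oracle:
\begin{equation}\label{eq:delta}
|\ip{g_\delta(x)-\nabla f(x)}{y-x}|\le\delta\qquad\forall\,x,y\in Q .
\end{equation}
We first observe that errors larger than $D^2$ need not be considered. The proof uses the scaling idea of \cite{Woodstock,Hu}.

\begin{prop}\label{prop:cap}
If $K>D^2$, then one call to a $K$-projection oracle yields a $D^2$-projection.
\end{prop}
\begin{proof}
Translate so that $x_0=0$. Put $s=2K/D^2\ge1$ and $v=P(sw)$. For $x\in Q$, expanding \eqref{eq:kproj} and dividing by $s$ gives
\[
-\ip wv\le-\ip wx+\frac{\|x\|^2-\|v\|^2}{2s}+\frac Ks\le-\ip wx+\tfrac12\|x\|^2+\tfrac12D^2 .
\]
Adding $\frac12\|v\|^2\le\frac12D^2$ shows that $\frac12\|v-w\|^2\le\frac12\|x-w\|^2+D^2$.
\end{proof}

Algorithm~\ref{alg:acc} is the dual averaging form of the accelerated gradient method \cite{Nesterov,Tseng}, with $P$ in place of the projection. It does not need to know $K$ or $\delta$.

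\begin{algorithm}[h]
\caption{Accelerated method with a $K$-projection and a $\delta$-oracle}\label{alg:acc}
\begin{algorithmic}[1]
\State Set $z_0=x_0$, $a_k=k/(4L)$ and $A_k=k(k+1)/(8L)$.
\For{$k=1,2,\ldots$}
\State Set $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$ and $g_k=g_\delta(y_k)$.
\State Set $z_k=P\big(x_0-\sum_{i\le k}a_ig_i\big)$.
\State Set $x_k=(A_{k-1}x_{k-1}+a_kz_k)/A_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, define
\[
\ell_k(x)=f(y_k)+\ip{g_k}{x-y_k},\qquad
\psi_k(x)=\tfrac12\|x-x_0\|^2+\sum_{i\le k}a_i\ell_i(x),\qquad
\Psi_k=\min_Q\psi_k .
\]

\begin{lem}[One-step bound]\label{lem:step}
For every $k\ge1$,
\[
A_kf(x_k)-\Psi_k\le A_{k-1}f(x_{k-1})-\Psi_{k-1}+2K+a_k\delta .
\]
\end{lem}
\begin{proof}
Let $\bar z_k$ minimize $\psi_k$ over $Q$. By \eqref{eq:kproj}, $\psi_k(z_k)\le\Psi_k+K$, so strong convexity gives $\|z_k-\bar z_k\|^2\le2K$. This also holds for $k=0$. Therefore
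\begin{align*}
\Psi_k&\ge\psi_{k-1}(z_k)+a_k\ell_k(z_k)-K\\
&\ge\Psi_{k-1}+\tfrac12\|z_k-\bar z_{k-1}\|^2+a_k\ell_k(z_k)-K\\
&\ge\Psi_{k-1}+\tfrac14\|z_k-z_{k-1}\|^2+a_k\ell_k(z_k)-2K .
\end{align*}
We have $x_k-y_k=a_k(z_k-z_{k-1})/A_k$ and $2La_k^2\le A_k$. Smoothness, followed by convexity and \eqref{eq:delta}, gives
\begin{align*}
A_kf(x_k)&\le A_k\big(f(y_k)+\ip{\nabla f(y_k)}{x_k-y_k}\big)+\tfrac14\|z_k-z_{k-1}\|^2\\
&\le A_{k-1}f(x_{k-1})+a_k\big(\ell_k(z_k)+\delta\big)+\tfrac14\|z_k-z_{k-1}\|^2 .
\end{align*}
Subtracting the two estimates proves the lemma.
\end{proof}

\begin{theorem}[Convergence with a fixed projection error]\label{thm:upper}
Let $f$ be convex with $L$-Lipschitz gradient on $Q$, and let $x^\star$ minimize $f$ over $Q$. Under \eqref{eq:kproj} and \eqref{eq:delta}, the iterates of Algorithm~\ref{alg:acc} lie in $Q$ and satisfy, for $N\ge1$,
\[
f(x_N)-f_{\min}\le\frac{4L\|x_0-x^\star\|^2}{N(N+1)}+\frac{16LK}{N+1}+2\delta .
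\]
\end{theorem}

The proof is in Appendix~A. By Proposition~\ref{prop:cap}, rescaling the queries replaces $K$ by $\bar K$. The following example shows that the last term has the right order. The rest of the paper shows that the first two do as well.

\begin{eg}[The term in $\delta$]
Let $Q=\frac D2B$ and $f_\pm(x)=\pm\delta\ip{e_1}{x}/D$. The map $g_\delta\equiv0$ satisfies \eqref{eq:delta} for both functions. At every feasible point, their two optimality gaps add up to $\delta$.
\end{eg}

\section{A Self-Conjugate Hard Function}\label{sec:function}

On the epigraph of a convex function $h$, separation corresponds to a subgradient of $h$, and linear minimization corresponds to a subgradient of the conjugate $h^*$. We therefore need a function whose hidden directions are revealed one at a time by both kinds of query. For subgradients alone this is achieved by a maximum of linear forms with decreasing offsets \cite{Nemirovski,DiakonikolasGuzman}. A minimizer of that maximum over a ball, however, involves all the hidden directions.

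Let $U=[u_1,\dots,u_n]\in\RR^{p\times n}$ have orthonormal columns. We call $U$ the \emph{frame}. Given $\eta>0$, a vector $\xi=(x,z)\in\RR^p\times\RR^p$ is \emph{$k$-quiet} if
\[
|\ip{u_j}{x}|<\eta\quad\text{and}\quad|\ip{u_j}{z}|<\eta\qquad\text{for all }j>k .
\]
The $k$-quiet vectors form an open, convex, symmetric set. Choose parameters with
\begin{equation}\label{eq:param}
0<\alpha\le\frac14,\qquad 0<\beta\le\frac1{2\sqrt n},\qquad \alpha\beta n\le\frac1{40},\qquad \eta=\frac{\alpha\beta}{8n},
\end{equation}
and put
\begin{equation}\label{eq:omega}
\omega(x)=\tfrac12\dist(x,B)^2+\tfrac\alpha2\|x\|^2 .
\end{equation}
The gradient $\nabla\omega(x)$ points along $x$ and has norm $(\|x\|-1)_++\alpha\|x\|$. Hence $\omega^*$ is differentiable, and
\begin{equation}\label{eq:omegagrad}
\nabla\omega^*(z)=\kappa z\ \text{ for some }\kappa=\kappa(z)\in[0,1/\alpha],\qquad\|\nabla\omega^*(z)\|\le1+\|z\| .
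\end{equation}
Testing the supremum that defines $\omega^*$ at radii $\rho\in[0,1]$ and $2$, and using $\omega\ge\frac12\dist(\cdot,B)^2$, we get
\begin{equation}\label{eq:omegaconj}
\max\big\{\rho\|z\|-\tfrac12\alpha\rho^2,\ 2\|z\|-1\big\}\le\omega^*(z)\le\|z\|+\tfrac12\|z\|^2 .
\end{equation}

For $\lambda\in\RR^n_+$ write $|\lambda|=\sum_j\lambda_j$, and let
\[
\Delta_k=\{\lambda\in\RR_+^n:\ |\lambda|\le1,\ \lambda_j=0\text{ for }j>k\},\qquad \tau_j=\beta\Big(1-\frac j{4n}\Big).
\]
Consecutive offsets $\tau_j$ differ by $\beta/(4n)=2\eta/\alpha$. Define the payoff
\[
\Phi(\lambda,\mu)=\sum_j\tau_j(\mu_j-\lambda_j)+\frac\beta2\big(|\lambda|^2-|\mu|^2\big)+\beta\sum_{i,j}\sign(j-i)\,\mu_i\lambda_j ,
\]
with $\sign(0)=0$. It is convex in $\lambda$, concave in $\mu$, and satisfies $\Phi(\mu,\lambda)=-\Phi(\lambda,\mu)$. For $1\le k\le n$, set
\begin{equation}\label{eq:h}
h_k(x,z)=\omega(x)+\min_{\lambda\in\Delta_k}\max_{\mu\in\Delta_k}\Big\{\omega^*(z-U\lambda)+\ip{U\mu}{x}+\Phi(\lambda,\mu)\Big\}.
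\end{equation}
The inner maximum is jointly convex in $(x,z,\lambda)$, so $h_k$ is convex. It depends on the frame only through $u_1,\dots,u_k$.

The player $\mu$ selects a linear form, as in the lower bound for subgradient methods. The player $\lambda$ selects a point of a simplex, as in the lower bound for Frank-Wolfe. Each earns $\tau_j$ for using level $j$, less a charge for the mass that both have placed on earlier levels. At a quiet point, $\mu$ adds mass to the first unexplored level until all later levels are unprofitable for both players. Conjugation exchanges the two roles, as for the self-dual Lagrangians of Ghoussoub \cite{Ghoussoub}.

\begin{lem}[Self-conjugacy]\label{lem:conj}
For all $k$ and all $(x',z')$, we have $h_k^*(x',z')=h_k(z',x')$.
\end{lem}
\begin{proof}
By definition,
\[
h_k^*(x',z')=\sup_{\lambda\in\Delta_k}\sup_{x,z}\min_{\mu\in\Delta_k}\Big\{\ip{x'-U\mu}{x}-\omega(x)+\ip{z'}{z}-\omega^*(z-U\lambda)+\Phi(\mu,\lambda)\Big\}.
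\]
The terms in $z$ do not involve $\mu$, and their supremum is $\omega(z')+\ip{U\lambda}{z'}$. The other terms are concave in $x$ and convex in $\mu$, and $\Delta_k$ is compact. By the minimax theorem we may exchange $\sup_x$ and $\min_\mu$, which gives
\[
h_k^*(x',z')=\omega(z')+\max_{\lambda\in\Delta_k}\min_{\mu\in\Delta_k}\Big\{\omega^*(x'-U\mu)+\ip{U\lambda}{z'}+\Phi(\mu,\lambda)\Big\}.
\]
A second application of the minimax theorem turns the right side into $h_k(z',x')$.
\end{proof}

\begin{lem}[One level per query]\label{lem:chain}
Let $0\le k<n$. On the set of $k$-quiet vectors, $h_n=h_{k+1}$ and $h_n^*=h_{k+1}^*$.
\end{lem}
\begin{proof}
Exchanging $x$ and $z$ preserves quietness, so by Lemma~\ref{lem:conj} it suffices to prove the first identity. Fix a $k$-quiet $(x,z)$ and put $l=k+1$. Let $F(\lambda,\mu)$ be the expression in braces in \eqref{eq:h}. It is differentiable and convex-concave, so it has a saddle point $(\lambda,\mu)$ on $\Delta_l\times\Delta_l$. We show that this is also a saddle point on $\Delta_n\times\Delta_n$. All derivatives below are taken at $(\lambda,\mu)$.

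\emph{The maximizing player.} Since $\lambda$ is supported on $\{1,\dots,l\}$,
\begin{align*}
\partial_{\mu_l}F&=\ip{u_l}{x}+\tau_l-\beta(|\lambda|+|\mu|)+\beta\lambda_l,\\
\partial_{\mu_i}F&=\ip{u_i}{x}+\tau_i-\beta(|\lambda|+|\mu|)\qquad(i>l).
\end{align*}
For $i>l$ we have $\tau_l-\tau_i\ge2\eta/\alpha\ge2\eta$, and so $\partial_{\mu_i}F\le\partial_{\mu_l}F$. Given $\mu'\in\Delta_n$, move all of its mass beyond level $l$ to level $l$, obtaining $\mu''\in\Delta_l$. Then
\[
\ip{\nabla_\mu F}{\mu'-\mu}\le\ip{\nabla_\mu F}{\mu''-\mu}\le0 .
\]
By concavity, $\mu$ maximizes $F(\lambda,\cdot)$ over $\Delta_n$.

\emph{The total mass.} We claim that
\begin{equation}\label{eq:mass}
\beta(|\lambda|+|\mu|)\ge\tau_l-\eta .
\end{equation}
If $|\mu|=1$, this follows from $\beta\ge\tau_l$. If $|\mu|<1$, then $\mu_l$ can be increased within $\Delta_l$. Hence $\partial_{\mu_l}F\le0$, which again gives \eqref{eq:mass}.

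\emph{The minimizing player.} Let $q=\nabla\omega^*(z-U\lambda)$ and $j>l$. Since $\lambda_j=0$, \eqref{eq:omegagrad} gives $|\ip{u_j}{q}|\le\eta/\alpha$. By \eqref{eq:mass},
\[
\partial_{\lambda_j}F=-\ip{u_j}{q}-\tau_j+\beta(|\lambda|+|\mu|)\ge\tau_l-\tau_j-\eta-\eta/\alpha\ge0 .
\]
Given $\lambda'\in\Delta_n$, delete its mass beyond level $l$, obtaining $\lambda''\in\Delta_l$. Then
\[
\ip{\nabla_\lambda F}{\lambda'-\lambda}\ge\ip{\nabla_\lambda F}{\lambda''-\lambda}\ge0 .
\]
By convexity, $\lambda$ minimizes $F(\cdot,\mu)$ over $\Delta_n$. The two games therefore have the same value.
\end{proof}

The next lemma shows that making $h_n$ and $\|z\|$ small together requires all $n$ directions.

\begin{lem}[Values]\label{lem:value}
Let $x^\circ=-\beta\sum_ju_j$ and $\rho=2\beta\sqrt n$. Then $h_n(x^\circ,0)\le\beta/80$, and
\begin{equation}\label{eq:value}
h_n(x,z)\ge\ip{u_j}{x}+\frac\beta5-\rho\|z\|\qquad\text{for all }x,z\text{ and }1\le j\le n .
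\end{equation}
\end{lem}
\begin{proof}
Take $\lambda=0$ in \eqref{eq:h}. Since $\ip{u_j}{x^\circ}+\tau_j\le0$ for all $j$, the maximum over $\mu$ is $0$. As $\|x^\circ\|\le1$, we get $h_n(x^\circ,0)\le\alpha\beta^2n/2\le\beta/80$.

For \eqref{eq:value}, take $\mu=e_j$. All offsets lie in $[\frac34\beta,\beta]$, so for $\lambda\in\Delta_n$,
\[
\Phi(\lambda,e_j)\ge\tfrac34\beta-\tfrac12\beta-2\beta|\lambda|\ge\tfrac14\beta-\rho\|\lambda\| .
\]
By \eqref{eq:param}, $\rho\le1$ and $\frac12\alpha\rho^2\le\beta/20$. Thus \eqref{eq:omegaconj} gives $\omega^*(z-U\lambda)\ge\rho\|\lambda\|-\rho\|z\|-\beta/20$. Add the two bounds and use $\omega\ge0$.
\end{proof}

\section{Linear Minimization and Separation on the Hard Body}\label{sec:body}

We now pass from functions to sets. Let $d=2p+1$, and write points of $\RR^d$ as $(\xi,t)$ with $\xi\in\RR^{2p}$. To a convex function $h_k:\RR^{2p}\to\RR$ we attach the truncated epigraph
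\[
Q_k=\{(\xi,t):\ h_k(\xi)-1\le t\le1\}.
\]
The argument will be applied to two families of functions, so we isolate the properties it uses.

\begin{defn}
Convex functions $h_1,\dots,h_n$, defined for each frame, form an \emph{$\eta$-chain} if the following hold.
\begin{itemize}
\item[(C1)] Each $h_k$ depends on the frame only through $u_1,\dots,u_k$, is $11$-Lipschitz on $6B$, and satisfies $\frac14B\subset Q_k\subset5B$.
\item[(C2)] For $0\le k<n$, we have $h_n=h_{k+1}$ and $h_n^*=h_{k+1}^*$ on the $k$-quiet vectors.
\end{itemize}
The chain is \emph{strong} if, in addition:
\begin{itemize}
\item[(C3)] Whenever $0\le k<n$, $g\in\partial h_{k+1}(\xi)$, and $\theta\xi+(1-\theta)g$ is $k$-quiet for some $\theta\in[0,1]$, we have $h_n=h_{k+1}$ in a neighborhood of $\xi$.
\end{itemize}
\end{defn}

By (C1), the body $Q_n$ is round with $D=10$.

\begin{lem}\label{lem:ischain}
Under \eqref{eq:param}, the functions \eqref{eq:h} form an $\eta$-chain.
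\end{lem}
\begin{proof}
Property (C2) is Lemma~\ref{lem:chain}. Fix $\lambda,\mu\in\Delta_n$. On $6B$, the gradient of $\omega(x)+\ip{U\mu}{x}+\omega^*(z-U\lambda)$ has $x$-part of norm at most $7.5$ and, by \eqref{eq:omegagrad}, $z$-part of norm at most $8$. Since $7.5^2+8^2<11^2$, the function $h_k$ is $11$-Lipschitz there.

Taking $\lambda=0$ and using \eqref{eq:omegaconj} and $\beta\le\frac12$, we find for $\|\xi\|\le\frac14$ that
\[
h_k(\xi)\le\|x\|+\|z\|+\tfrac12\|\xi\|^2+\tfrac12\beta\le\tfrac34 .
\]
Hence $\frac14B\subset Q_k$. Taking $\mu=0$ gives
\[
h_k(\xi)\ge\tfrac12(\|x\|-1)_+^2+(2\|z\|-3)_+-\tfrac12 .
\]
On $Q_k$ we have $h_k\le2$, so $\|x\|\le1+\sqrt5$, $\|z\|\le\frac{11}4$ and $|t|\le\frac32$. Hence $Q_k\subset5B$.
\end{proof}

Call a query $w=(\zeta,w_0)\in\RR^{2p}\times\RR$ \emph{$k$-blind} if every multiple of $\zeta$ of norm at most $11$ is $k$-quiet. This condition does not depend on the length of $w$, so it also covers very distant queries.

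\begin{lem}[Answers to blind queries]\label{lem:local}
For an $\eta$-chain, $0\le k<n$ and a $k$-blind query $w$, the answers $\lmo(w)$ and $\sep(w)$ are the same for $Q_n$ as for $Q_{k+1}$. If the chain is strong, the same is true of the exact projection of $w$.
\end{lem}
\begin{proof}
\emph{Separation.} Each point of $5B$ on the ray through $w$ has a $k$-quiet $\xi$-part. Quietness is an open condition, so by (C2) the two bodies coincide near each such point. Both bodies lie in $5B$. They therefore have the same boundary point on the ray, and the same normal cone there.

For the other two oracles we use the normal vectors of $Q_{k+1}$. The origin satisfies both defining inequalities strictly. Hence every outer normal at $(\xi,t)\in Q_{k+1}$ has the form
\begin{equation}\label{eq:normal}
\pi\,(g,-1)+\pi'(0,1),\qquad g\in\partial h_{k+1}(\xi),\quad\pi,\pi'\ge0,
\end{equation}
where $\pi\,(t+1-h_{k+1}(\xi))=0$ and $\pi'(1-t)=0$. By (C1), $\|g\|\le11$.

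\emph{Linear minimization.} If $\zeta=0$ and $w_0\le0$, the answer is the same for both bodies: it is $(0,1)$ if $w_0<0$, and the origin if $w_0=0$. Otherwise, write $-w$ in the form \eqref{eq:normal} at a minimizer over $Q_{k+1}$. Then $\pi>0$, so $g=-\zeta/\pi$ is $k$-quiet. For $i\in\{k+1,n\}$ and $(\xi',t')\in Q_i$, the Fenchel inequality gives
\[
\ip{-w}{(\xi',t')}=\pi\big(\ip{g}{\xi'}-t'\big)+\pi't'\le\pi\big(h_i^*(g)+1\big)+\pi' .
\]
The points of $Q_i$ that attain equality are exactly the solutions of
\[
\xi'\in\partial h_i^*(g),\qquad t'=\ip{g}{\xi'}-h_i^*(g)-1,\qquad t'\le1,\qquad\pi'(1-t')=0 .
\]
By (C2), $h_n^*=h_{k+1}^*$ near $g$, so this solution set is the same for both values of $i$. It is nonempty for $i=k+1$. It is therefore the set of minimizers over both bodies.

\emph{Projection.} Let $(\xi,t)$ be the projection of $w$ onto $Q_{k+1}$, and write $w-(\xi,t)$ in the form \eqref{eq:normal}. With $\theta=1/(1+\pi)$ we have $\theta\xi+(1-\theta)g=\theta\zeta$. This vector has norm at most $11$, so it is $k$-quiet. By (C3), the two bodies coincide near $(\xi,t)$. Thus $(\xi,t)$ is a local minimizer of the distance to $w$ over $Q_n$, and by convexity a global one.
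\end{proof}

We hide the frame by the usual random rotation argument \cite{WoodworthSrebro,DiakonikolasGuzman,CDHS}.

\begin{lem}[Hiding the frame]\label{lem:hide}
Fix an $\eta$-chain and $1\le R<n$. Consider an $(R,m)$-method that accesses $Q_n$ through $\lmo$ and $\sep$, and also through exact projections if the chain is strong. Suppose that
\[
p\ge n+242\,\eta^{-2}\log(40mn^2).
\]
Then there is a frame for which the output is $R$-blind with probability at least $9/10$. For a deterministic method, $p\ge3mn$ suffices.
\end{lem}
\begin{proof}
Consider an auxiliary run in which round $i$ is answered for the body $Q_i$. Treat the output as a single query in round $R+1$. In this run, the queries of round $i$ depend only on the random seed and $u_1,\dots,u_{i-1}$. Let $\mathcal E$ be the event that, for every $i\le R+1$, all queries of round $i$ are $(i-1)$-blind. On $\mathcal E$, Lemma~\ref{lem:local} and induction on $i$ show that the auxiliary run coincides with the true run on $Q_n$. In particular, the true output is then $R$-blind.

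Draw the frame uniformly at random, and condition on the seed and $u_1,\dots,u_{i-1}$. Each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $p-n$. For a fixed $b$ with $\|b\|\le1$, the spherical cap bound \cite[Lemma~2.2]{Ball} gives
\[
\Pr\big(|\ip{u_j}{b}|\ge\eta/11\big)\le2\exp\big(-(p-n)\eta^2/242\big).
\]
A query with $\zeta=0$ is always blind. For the other queries, apply this bound to both blocks of $\zeta/\|\zeta\|$ and to all $j\ge i$. There are at most $Rm+1\le mn$ queries, so
\[
\Pr(\mathcal E^c)\le4mn^2\exp\big(-(p-n)\eta^2/242\big)\le\tfrac1{10}.
\]
By Fubini's theorem, the same bound holds for some fixed frame.

For a deterministic method, choose $u_i$ after the queries of round $i$ are made. Take it orthogonal to $u_1,\dots,u_{i-1}$ and to both blocks of all queries so far. Choose $u_{R+1},\dots,u_n$ in the same way after the output. This is possible when $p\ge n+2mn$, and it ensures $\mathcal E$.
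\end{proof}

\begin{rem}[Sections and shadows]
The argument allows much stronger oracles. A query may be a subspace of dimension $s$, answered by the values of $\lmo$ and $\sep$ at all of its vectors. Apply the cap bound to an orthonormal basis of the $\xi$-parts of the subspace. The randomized part of Lemma~\ref{lem:hide} then holds with $\eta/\sqrt s$ and $ms$ in place of $\eta$ and $m$ in the condition on $p$.
\end{rem}

\section{Projection vs.\ Linear Minimization and Separation}\label{sec:main}

Inexact projections enter the lower bounds through a simulation.

\begin{prop}\label{prop:sim}
Let $K>0$ and $J=\lceil2D^2/\bar K\rceil$, so that $J\le3D^2/\bar K$. Every round $Q$ has a $K$-projection oracle that is computed from $J$ sequential calls to $\lmo$, by a procedure that does not depend on $Q$. With this oracle, an $(N,m)$-method becomes an $(NJ,m)$-method that uses only $\lmo$ and $\sep$.
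\end{prop}
\begin{proof}
Start at the origin and run $J$ Frank-Wolfe steps on $\frac12\|\cdot-w\|^2$, with step sizes $2/(i+2)$, $i=0,\dots,J-1$. The result is feasible and has error at most $2D^2/(J+2)\le K$ by \cite[Theorem~1]{Jaggi}. The queries of one round are simulated side by side.
\end{proof}

The first theorem concerns the projection problem itself. Its lower bound applies to infeasible outputs as well.

\begin{theorem}[The cost of improving a projection]\label{thm:proj}
Let $K,D>0$ and $N,m\ge1$, and put $T=ND^2/\bar K$.
\begin{enumerate}[(a)]
\item On every compact convex set of diameter at most $D$ with a known point, $N$ sequential calls to a $K$-projection oracle yield a $24\bar K/N$-projection of any given point.
\item For every odd $d\ge CT^4\log(2mT)$ there is a point $y\in\RR^d$ with the following property. For each $(N,m)$-method that uses $P$, $\lmo$ and $\sep$, there are a round $Q\subset\RR^d$ and a $K$-projection oracle $P$ for which the output $\hat w$ satisfies
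\[
\|\hat w-\proj_Q(y)\|^2\ge c\,\bar K/N
\]
with probability at least $9/10$. For deterministic methods, odd $d\ge CmT$ suffices.
\end{enumerate}
\end{theorem}

The proof is in Appendix~B. If $\hat w\in Q$, its error in the sense of \eqref{eq:kproj} is at least $\frac12\|\hat w-\proj_Q(y)\|^2$, so the two parts match. Taking $K=D^2$ gives the following statement.

\begin{cor}[Separation does not accelerate Frank-Wolfe]\label{cor:fw}
Let $L,D>0$, and let $d\ge CN^4\log(2mN)$ be odd. There is a function $f=\frac L2\|\cdot-y\|^2$ on $\RR^d$ with the following property. For each $(N,m)$-method that uses $\lmo$ and $\sep$, there is a round $Q$ on which, with probability at least $9/10$, the output is infeasible or has
\[
f(\hat w)-f_{\min}\ge c\,LD^2/N .
\]
For deterministic methods with one query per round, odd $d\ge CN$ suffices.
\end{cor}

We turn to general objectives. For $\nu\in[0,1]$, let $\mathcal F_\nu(M)$ be the class of convex functions $f:\RR^d\to\RR$ such that
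\[
\|g-g'\|\le M\|x-x'\|^\nu\qquad\text{for all }x\ne x',\ g\in\partial f(x),\ g'\in\partial f(x').
\]

\begin{theorem}[The optimal rate]\label{thm:main}
Let $\nu\in[0,1]$, $M,D>0$, $K\ge0$ and $N,m\ge1$, and put
\[
r=\Big(\frac{D^2}{N^2}+\frac{\bar K}N\Big)^{1/2}.
\]
\begin{enumerate}[(a)]
\item Let $f\in\mathcal F_\nu(M)$ be known. On every compact convex $Q$ of diameter at most $D$ with a known point, a deterministic method with $N$ sequential calls to a $K$-projection oracle finds $\hat w\in Q$ with
\[
f(\hat w)-f_{\min}\le33\,Mr^{1+\nu}.
\]
\item For every odd $d\ge CN^8\log(2mN)$ there is $f\in\mathcal F_\nu(M)$, quadratic if $\nu=1$, with the following property. For each $(N,m)$-method that uses $P$, $\lmo$ and $\sep$, there are a round $Q\subset\RR^d$ and a $K$-projection oracle $P$ for which, with probability at least $9/10$, the output is infeasible or has
\[
f(\hat w)-f_{\min}\ge c\,Mr^{1+\nu}.
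\]
For deterministic methods, odd $d\ge CmN^2$ suffices.
\end{enumerate}
\end{theorem}

The proof is in Appendix~C.

\paragraph{Discussion.}
For $L$-smooth convex objectives and $\varepsilon\le cLD^2$, the dimension-free number of oracle calls needed for accuracy $\varepsilon$ is
\[
\Theta\Big(\sqrt{LD^2/\varepsilon}+L\bar K/\varepsilon\Big).
\]
The accelerated count is therefore retained exactly when $K=\mathcal O(D\sqrt{\varepsilon/L})$. Above this threshold, one $K$-projection is worth $\Theta(D^2/\bar K)$ linear minimizations. For $K\ge D^2$ it is worth a constant number, so the reduction of \cite{Hu} loses only a constant factor in that range.

For $\nu<1$, part (a) applies Algorithm~\ref{alg:acc} to a smooth approximation of $f$ that depends on values outside $Q$. The work of evaluating this approximation is not counted. At $\nu=0$, the two ends $K=0$ and $K=D^2$ give the $\mathcal O(1/\varepsilon)$ projections and $\mathcal O(1/\varepsilon^2)$ linear minimizations of \cite{TJNO}. The LMO complexity of H\"older classes is studied in \cite{ZhaoA,ZhaoB}. The objective in part (b) is a power of the distance to a known affine subspace that meets $Q$. Hence the bound also applies to approximate convex feasibility, which \cite{BPW} treats with linear minimization oracles.

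\section{Conclusion}
In high dimension, linear minimization and separation together give the same worst-case order of convergence on smooth convex problems as linear minimization alone. This remains true for round sets, randomized methods and parallel queries. Inexact projections interpolate between this rate and the accelerated one, with optimal error of order $LD^2/N^2+L\bar K/N$. These are worst-case statements, and they leave room for faster methods on structured sets or in low dimension. We have not tried to minimize the dimension required against randomized methods.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:upper}}
All iterates are convex combinations of $x_0$ and outputs of $P$, so they lie in $Q$. Since $A_0=\Psi_0=0$ and $A_N=\sum_{k\le N}a_k$, summing Lemma~\ref{lem:step} gives
\[
A_Nf(x_N)\le\Psi_N+2KN+A_N\delta .
\]
Convexity and \eqref{eq:delta} give $\ell_k(x^\star)\le f_{\min}+\delta$. Hence
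\[
\Psi_N\le\psi_N(x^\star)\le\tfrac12\|x_0-x^\star\|^2+A_N(f_{\min}+\delta).
\]
Combine the two inequalities and divide by $A_N=N(N+1)/(8L)$. \qed

\section*{Appendix B. Proof of Theorem~\ref{thm:proj}}

\paragraph{Part (a).}
By Proposition~\ref{prop:cap} we may assume $K=\bar K$. Let $y$ be the point to be projected. One call gives $P(y)$, which settles the case $N=1$ and satisfies $\|P(y)-\proj_Q(y)\|^2\le2K$. For $N\ge2$, start Algorithm~\ref{alg:acc} at $P(y)$ and run $N-1$ iterations on $\frac12\|\cdot-y\|^2$, with $L=1$ and $\delta=0$. By Theorem~\ref{thm:upper}, the error is at most
\[
\frac{8K}{N(N-1)}+\frac{16K}{N}\le\frac{24K}N .
\]

\paragraph{Part (b).}
Scaling the space multiplies $K$, $D^2$ and squared distances by the same factor, so assume $D=10$. Use the oracle of Proposition~\ref{prop:sim}. The method becomes an $(R,m)$-method that uses only $\lmo$ and $\sep$, with $R=NJ\le3T$. Take the functions \eqref{eq:h} with
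\[
n=2R,\qquad\alpha=\frac14,\qquad\beta=\frac1{40n},\qquad\eta=\frac{\beta}{32n}=\frac1{1280n^2}.
\]
These values satisfy \eqref{eq:param}. For a large enough $C$, the assumption on $d=2p+1$ implies the condition of Lemma~\ref{lem:hide}, in both the randomized and the deterministic case. Fix the frame given by that lemma, and put $Q=Q_n$ and $y=(0,0,-2)$.

Write the last coordinate of a point as $t=s-1$. Then
\[
G(x,z,s):=\tfrac12\|(x,z,s-1)-y\|^2-\tfrac12=\tfrac12\|x\|^2+\tfrac12\|z\|^2+s+\tfrac12s^2 .
\]
By Lemma~\ref{lem:value}, the point with $(x,z,s)=(x^\circ,0,\beta/80)$ is feasible. Since $\frac12\|x^\circ\|^2=\beta/80$, it has $G\le3\beta/80$.

Let $(\bar x,\bar z,\bar s-1)=\proj_Q(y)$. We have $\bar s\ge h_n(\bar x,\bar z)$ and $\frac12\rho^2=\beta/20$. So for every $j$, inequality \eqref{eq:value} gives
\[
\frac{3\beta}{80}\ge\tfrac12\|\bar z\|^2+\bar s\ge\ip{u_j}{\bar x}+\frac\beta5+\tfrac12\|\bar z\|^2-\rho\|\bar z\|\ge\ip{u_j}{\bar x}+\frac{3\beta}{20}.
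\]
Thus $\ip{u_j}{\bar x}\le-9\beta/80$ for all $j\le n$.

With probability at least $9/10$, the output $\hat w=(\hat x,\hat z,\hat t)$ is $R$-blind. Assume that it is. If $\|(\hat x,\hat z)\|>11$, then $\hat w$ is at distance at least $6$ from $Q$. Otherwise $|\ip{u_j}{\hat x}|<\eta\le\beta/64$ for the $R$ indices $j>R$, and so $\ip{u_j}{\hat x-\bar x}\ge\beta/12$ for these indices. In both cases,
\[
\|\hat w-\proj_Q(y)\|^2\ge\frac{R\beta^2}{144}\ge\frac{10^{-6}}{R}.
\]
Since $R\le300N/\bar K$, the claim follows. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
As in \cite{DGN}, we bound a H\"older remainder by a quadratic plus a constant. Put $L=2Mr^{\nu-1}$ and $\varepsilon=Mr^{1+\nu}$. For each $y\in\RR^d$ choose $g_y\in\partial f(y)$, and let
\[
q_y(x)=f(y)+\ip{g_y}{x-y}+\tfrac L2\|x-y\|^2 .
\]
Convexity, the H\"older condition and the inequality $s^{1+\nu}\le r^{1+\nu}+r^{\nu-1}s^2$ for $s\ge0$ give
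\[
f(x)\le f(y)+\ip{g_x}{x-y}\le f(y)+\ip{g_y}{x-y}+M\|x-y\|^{1+\nu}\le q_y(x)+\varepsilon .
\]
Each conjugate $q_y^*$ is $1/L$-strongly convex and at most $f^*+\varepsilon$. So $\chi=\sup_yq_y^*$ is closed, proper and $1/L$-strongly convex. Its conjugate $\tilde f=\chi^*$ is therefore convex with $L$-Lipschitz gradient. From $q_y^*\le\chi\le f^*+\varepsilon$ we get $f-\varepsilon\le\tilde f\le q_y$ for all $y$. Since $q_y(y)=f(y)$,
\[
f-\varepsilon\le\tilde f\le f .
\]
Run Algorithm~\ref{alg:acc} on $\tilde f$. By Theorem~\ref{thm:upper} and Proposition~\ref{prop:cap}, the error for $\tilde f$ is at most $16Lr^2=32\varepsilon$. The error for $f$ is then at most $33\varepsilon$.

\paragraph{Part (b).}
It suffices to construct an affine subspace $V\subset\RR^d$, depending only on $N,K,D$ and $d$, with the following property. For each method there are a round $Q$ that meets $V$ and a $K$-projection oracle such that, with probability at least $9/10$,
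\begin{equation}\label{eq:goal}
\hat w\notin Q\qquad\text{or}\qquad\dist(\hat w,V)\ge r/600 .
\end{equation}
Indeed, we can then take
\[
f=\frac{M}{2(1+\nu)}\dist(\cdot,V)^{1+\nu},
\]
for which $f_{\min}=0$. For $\nu=0$ this function is $M/2$-Lipschitz, so it lies in $\mathcal F_0(M)$. For $\nu>0$, membership in $\mathcal F_\nu(M)$ follows from
\[
\big\|\,\|a\|^{\nu-1}a-\|b\|^{\nu-1}b\,\big\|^2\le4\|a-b\|^{2\nu}.
\]
To check this inequality, fix $\|a\|$ and $\|b\|$. The left side is affine and the right side is concave in the cosine of the angle between $a$ and $b$. So only collinear vectors need to be considered, and for them the inequality is elementary.

By scaling, we prove \eqref{eq:goal} for $D=10$.

\medskip\noindent\emph{Case 1: $\bar K>D^2/N$.}
Here $r\le\sqrt{2\bar K/N}$. Use the oracle of Proposition~\ref{prop:sim}, and take the functions \eqref{eq:h} with
\[
R=NJ,\qquad n=R+1,\qquad\beta=\frac1{2\sqrt n},\qquad\alpha=\frac\beta{10},\qquad\eta=\frac1{320n^2}.
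\]
These values satisfy \eqref{eq:param}. Also $n\le4ND^2/\bar K\le4N^2$, so the assumption on $d$ lets us apply Lemma~\ref{lem:hide}. Let $Q=Q_n$ for the resulting frame, and put
\[
V=\{(x,z,t):\ z=0,\ t=\beta/80-1\}.
\]
By Lemma~\ref{lem:value}, $V$ meets $Q$.

Suppose that the output $\hat w=(x,z,t)$ is $R$-blind and lies in $Q$. Then $|\ip{u_n}{x}|<\eta\le\beta/32$. Since $\rho=1$, inequality \eqref{eq:value} gives $t+1\ge\beta/5-\beta/32-\|z\|$. Therefore
\[
\sqrt2\,\dist(\hat w,V)\ge\|z\|+t+1-\frac\beta{80}\ge\frac{5\beta}{32}.
\]
It follows that
\[
\dist(\hat w,V)\ge\frac1{20\sqrt n}\ge\frac1{400}\sqrt{\frac{\bar K}N}\ge\frac r{600}.
\]

\medskip\noindent\emph{Case 2: $\bar K\le D^2/N$.}
Here $r\le\sqrt2D/N$. We let $P$ be the exact projection, so we need a strong chain. We adapt the device of Woodworth and Srebro \cite{WoodworthSrebro} for proximal oracles, which splits the links of a chain into two groups and leaves some slack in each link. Put
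\[
R=N,\qquad n=N+1,\qquad\sigma=\frac1{4\sqrt n},\qquad\gamma=\frac\sigma{4n},\qquad\alpha=\frac1{4n},\qquad\eta=\frac{\alpha\gamma}2 .
\]
Let $v_1=(-u_1,0)$ and $b_1=-\sigma$. For $2\le j\le n$, let $b_j=\gamma$ and
\[
v_j=\begin{cases}(0,\ u_{j-1}-u_j)/\sqrt2,&j\text{ even},\\ (u_{j-1}-u_j,\ 0)/\sqrt2,&j\text{ odd}.\end{cases}
\]
The vectors $v_1,\dots,v_n\in\RR^{2p}$ are orthonormal. With $\omega$ defined on $\RR^{2p}$ by \eqref{eq:omega}, set
\[
\varphi_k(\xi)=\Big(\sum_{j\le k}\big(\ip{v_j}{\xi}-b_j\big)_+^2\Big)^{1/2},\qquad h_k=\omega+\varphi_k .
\]

We check that this is a strong $\eta$-chain. The function $\varphi_k$ is convex, nonnegative and $1$-Lipschitz, with $\varphi_k(0)=\sigma\le\frac14$. It depends only on $u_1,\dots,u_k$. Thus $h_k$ is $11$-Lipschitz on $6B$, is at most $\frac34$ on $\frac14B$, and is at least $\frac12\dist(\cdot,B)^2$. This gives (C1).

For (C3), let $g\in\partial h_{k+1}(\xi)$. Then $g-\kappa\xi\in\operatorname{span}(v_1,\dots,v_{k+1})$ for some $\kappa\ge\alpha$. Suppose that $\theta\xi+(1-\theta)g$ is $k$-quiet, and let $j>k+1$. The vector $v_j$ involves only $u_{j-1}$ and $u_j$, so
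\[
\alpha\,|\ip{v_j}{\xi}|\le\big(\theta+(1-\theta)\kappa\big)|\ip{v_j}{\xi}|=|\ip{v_j}{\theta\xi+(1-\theta)g}|<\sqrt2\,\eta<\alpha\gamma .
\]
Hence the terms of $\varphi_n$ with $j>k+1$ vanish near $\xi$, which is (C3).

Taking $\theta=1$ in (C3) gives the first half of (C2). For the second half, let $g$ be $k$-quiet. Since $h_{k+1}$ is strongly convex, $g\in\partial h_{k+1}(\xi)$ for some $\xi$. By (C3) with $\theta=0$, we also have $g\in\partial h_n(\xi)$ and $h_n(\xi)=h_{k+1}(\xi)$. Therefore $h_n^*(g)=h_{k+1}^*(g)$.

Since $\eta^{-2}=128^2n^5$, the assumption on $d$ lets us apply Lemma~\ref{lem:hide}. Let $Q=Q_n$ for the resulting frame, and put
\[
V=\{(x,z,t):\ x=z,\ t=\alpha/16-1\}.
\]
At $x=z=\sigma\sum_ju_j$ we have $\varphi_n=0$ and $\omega=\alpha/16$, so $V$ meets $Q$.

Suppose that the output $\hat w=(\xi,t)$, with $\xi=(x,z)$, is $R$-blind and lies in $Q$. Put $\bar x=(x+z)/2$ and $\bar\xi=(\bar x,\bar x)$. Then $|\ip{u_n}{\bar x}|<\eta$. Telescoping and the Cauchy-Schwarz inequality give
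\[
\sigma-\eta\le\sigma-\ip{u_n}{\bar x}=\big(\ip{v_1}{\bar\xi}-b_1\big)+\sqrt2\sum_{j=2}^n\ip{v_j}{\bar\xi}\le\sqrt{2n}\,\varphi_n(\bar\xi)+\sqrt2\,n\gamma .
\]
As $\eta+\sqrt2\,n\gamma\le\frac25\sigma$, we obtain $\varphi_n(\bar\xi)\ge1/(10n)$. Feasibility gives
\[
t+1\ge\varphi_n(\xi)\ge\frac1{10n}-\|\xi-\bar\xi\| .
\]
Therefore
\[
\sqrt2\,\dist(\hat w,V)\ge\|\xi-\bar\xi\|+t+1-\frac\alpha{16}\ge\frac1{10n}-\frac1{64n}.
\]
It follows that
\[
\dist(\hat w,V)\ge\frac1{20n}\ge\frac D{400N}\ge\frac r{600}.
\]
This proves \eqref{eq:goal} in both cases. \qed

\end{document}
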